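\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathcal{R}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\Pos}{\mathcal{P}\mathsf{os}}
\newcommand{\Dom}{\mathcal{D}\mathsf{om}}
\newcommand{\Ff}{\mathsf{f}}
\newcommand{\Fg}{\mathsf{g}}
\newcommand{\Fc}{\mathsf{c}}
\newcommand{\Fs}{\mathsf{s}}
\renewcommand{\epsilon}{\varepsilon}

\title{Loops under Strategies: One Iteration Decides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loop $t \to^+ C[t\mu]$ of a term rewrite system can be repeated forever, but
its repetitions need not obey a given evaluation strategy. Thiemann, Sternagel,
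Giesl, and Schneider-Kamp showed that one can decide whether they do, for the
leftmost-innermost, leftmost-outermost, (max-)parallel-innermost, and
(max-)parallel-outermost strategies and for finite sets of forbidden patterns.
Their proof consists of several reductions to earlier decision procedures for
matching problems and extended matching problems.

We give a short, self-contained proof which treats these strategies together and
needs none of these procedures. For a finite rewrite system, a loop respects such
a strategy iff its iteration number $(d+2)(v+2)$ does. Here, $d$ bounds the
height of the left-hand sides and forbidden patterns, and $v$ is the size of the
domain of $\mu$. As a consequence, the question can be decided in polynomial time.
\end{abstract}

\section{Introduction}

The usual witness for non-termination of a term rewrite system (TRS) is a
\emph{loop}, i.e., a derivation $t \to^+ C[t\mu]$ with a context $C$ and a
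substitution $\mu$. Its last term contains an instance of its first one, so the
derivation can be iterated. If rewriting is restricted by a strategy, then this
argument is only valid if every iteration is permitted by the strategy. This is
a condition on infinitely many rewrite steps.

The condition was shown to be decidable for innermost rewriting in \cite{RTA08},
and for outermost and context-sensitive rewriting in \cite{RTA09}. Thiemann,
Sternagel, Giesl, and Schneider-Kamp \cite{TSGS10} extended this to leftmost and
(max-)parallel strategies and to the forbidden patterns of \cite{GS09}. Their
proof has three layers. First, for each kind of strategy and for each of the
three kinds of forbidden patterns, the loop is translated into a set of
\emph{matching problems} and \emph{extended matching problems}. Second, these are
transformed into \emph{identity problems} and \emph{extended identity problems}.
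Third, the latter are solved by dedicated algorithms. The last two layers are
imported from \cite{RTA08,RTA09}. Later, Sternagel and Thiemann \cite{ST12}
formalized the innermost case, simplified parts of it, and obtained a low
complexity bound. Nagele, Thiemann, and Winkler \cite{NTW14} gave a formalization
which covers an extended version of forbidden patterns.

In this paper we replace all three layers by a pumping argument. Let $\SSS$ be
one of the strategies above, where the TRS and the set of forbidden patterns are
finite. Let $d$ bound the height of the left-hand sides and patterns, and let
$v = |\Dom(\mu)|$. We prove that
\begin{quote}
\emph{all iterations of the loop respect $\SSS$ iff iteration $(d+2)(v+2)$
respects $\SSS$.}
\end{quote}
So the decision procedure is to write down one iteration and to inspect it. The
bound does not depend on $t$, on $C$, or on the terms in the range of $\mu$, and
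no linearity assumption is made. The following example shows why some bound of
this kind is needed.

\begin{example}\label{ex:intro}
We take a TRS from \cite[Sect.~3]{TSGS10}, up to the names of symbols.
\[
\Ff(x,y,z) \to \Fc(\Fg(x),\Ff(y,z,\Fs(x)))
\qquad\qquad
\Fg(\Fs(\Fs(\Fs(x)))) \to x
\]
The first rule is a loop with $C = \Fc(\Fg(x),\Box)$ and
$\mu = \{x/y,\ y/z,\ z/\Fs(x)\}$. In iteration $n$, the terms $\Fg(x)\mu^i$ with
$i < n$ stand to the left of the contracted redex. The first redex among them is
$\Fg(x)\mu^9$. Hence, iterations $0,\dots,9$ are leftmost and all later ones are
not. Here $d = 4$ and $v = 3$, so our procedure rejects the loop by inspecting
iteration $30$.
\end{example}

Several ingredients have predecessors. Splitting a match into function symbols
and equalities, and tracing a subterm of $x\mu^k$ back to a subterm of some
$y\mu$, are ideas from \cite{RTA08}. The notation for iterated loops and the
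strategies' reduction to questions about matching come from
\cite{RTA09,TSGS10}. Our treatment of equalities adapts to terms the method of
Ehrenfeucht and Rozenberg \cite{ER78}, who factor a non-injective word morphism
through a smaller alphabet. What is new, to our knowledge, is the uniform bound
and the argument which makes extended matching and extended identity problems
unnecessary. No result of these papers is used in our proofs.

Section~\ref{s:prelim} fixes the notation, and Section~\ref{s:conflicts}
describes all strategies by a single notion of conflict. We bound the first
conflict for $C = \Box$ in Section~\ref{s:empty} and for arbitrary $C$ in
Section~\ref{s:arbitrary}. Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}

We use the standard notions of rewriting \cite{BN98} and fix a finite TRS $\RR$.
Substitutions have finite domains and are composed from left to right. The
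\emph{height} of a term is the maximal length of its positions. We write
$a \le b$ if the position $a$ is a prefix of $b$ (so $a$ is at or above $b$), and
$a \parallel b$ if $a$ and $b$ are parallel. The position $r\,i\,a$ is \emph{left
of} $r\,j\,b$ if $i < j$. Applying a substitution preserves all positions and
function symbols of a term, and it maps instances of a term $\ell$ to instances
of $\ell$. We use this without further mention.

A \emph{step} $u \to_Q u'$ contracts redexes at a non-empty set $Q$ of pairwise
parallel positions. Ordinary rewrite steps are those with $|Q| = 1$. The step is
\begin{itemize}
\item \emph{leftmost}, \emph{innermost}, or \emph{outermost} if no redex of $u$
  is left of, strictly below, or strictly above some $q \in Q$, respectively;
\item \emph{max-parallel} if no redex of $u$ is parallel to all $q \in Q$;
\item \emph{allowed by the forbidden pattern} $(\ell,o,\lambda)$, where
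  $o \in \Pos(\ell)$ and $\lambda \in \{h,a,b\}$, if there are no $q \in Q$ and
  $w$ such that $u|_w$ is an instance of $\ell$ and $q = wo$ (for $\lambda = h$),
  $q < wo$ (for $\lambda = a$), or $q > wo$ (for $\lambda = b$).
\end{itemize}
In this paper, a \emph{strategy} is a conjunction of finitely many of these
conditions. For ordinary steps, this includes leftmost-innermost and
leftmost-outermost rewriting and rewriting with a finite set of forbidden
patterns (and thus context-sensitive rewriting). For arbitrary steps, it includes
the (max-)parallel-innermost and (max-)parallel-outermost strategies. So all
strategies of \cite{TSGS10} are covered.

\begin{definition}[Loops under strategies \cite{RTA09,TSGS10}]
Let $C$ be a context with its hole at position $p$, and let $\mu$ be a
substitution. Define $t(C,\mu)^0 = t$ and $t(C,\mu)^{n+1} = C[t(C,\mu)^n\mu]$.
A \emph{loop} is a derivation
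$t_1 \to_{Q_1} \cdots \to_{Q_m} t_{m+1} = C[t_1\mu]$ with $m \ge 1$.
Its \emph{iteration $n$} consists of the steps
\[
t_i(C,\mu)^n \to_{p^nQ_i} t_{i+1}(C,\mu)^n \qquad (1 \le i \le m),
\]
where $p^nQ = \{p^nq \mid q \in Q\}$. The loop is an \emph{$\SSS$-loop} if for
every $n \ge 0$, all steps of iteration $n$ respect the strategy $\SSS$.
\end{definition}

\section{Conflicts}\label{s:conflicts}

Each of the conditions above excludes an instance of some term in a certain place
relative to the contracted redexes. We give this situation a name.

\begin{definition}[Tests and conflicts]
A \emph{test} is a triple $(\ell,o,\bowtie)$, where $o \in \Pos(\ell)$ and
$\bowtie$ is one of the relations $=$, $<$, $>$, $\parallel$, and ``left of''.
Let $u$ be a term and $\emptyset \ne Q \subseteq \Pos(u)$. A \emph{conflict} of
$(u,Q)$ for this test is a position $w$ such that $u|_w$ is an instance of
$\ell$ and $wo \bowtie q$ for all $q \in Q$.
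\end{definition}

By definition, a step $u \to_Q u'$ violates a condition iff there is a conflict
as listed below. In the first four lines, $\ell$ ranges over the left-hand sides
of $\RR$.
\begin{equation}\label{table}
\begin{array}{l|l|l}
\text{condition} & \text{test} & \text{conflict of} \\ \hline
\text{leftmost} & (\ell,\epsilon,\text{left of}) & (u,\{q\}) \text{ for some } q \in Q\\
\text{innermost} & (\ell,\epsilon,>) & (u,\{q\}) \text{ for some } q \in Q\\
\text{outermost} & (\ell,\epsilon,<) & (u,\{q\}) \text{ for some } q \in Q\\
\text{max-parallel} & (\ell,\epsilon,\parallel) & (u,Q)\\
(\ell,o,h),\ (\ell,o,a),\ (\ell,o,b) & (\ell,o,=),\ (\ell,o,>),\ (\ell,o,<)
  & (u,\{q\}) \text{ for some } q \in Q
\end{array}
\end{equation}
We never have to distinguish between the five relations, since we only use two
properties which they share.
\begin{itemize}
\item[(P1)] We have $ra \bowtie rb$ iff $a \bowtie b$.
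\item[(P2)] If $b$ is not strictly below $a$, then all positions strictly below
  $a$ are related to $b$ in the same way.
\end{itemize}
For (P2), note that these positions are all strictly below $b$ if $b \le a$.
Otherwise, they are all parallel to $b$ and on the same side of $b$ as $a$.

From now on we fix a test $(\ell,o,\bowtie)$, a bound $d$ on the height of
$\ell$, and a substitution $\mu$ with $|\Dom(\mu)| \le v$. We put
\[
L = (d+2)v \qquad\text{and}\qquad N = (d+2)(v+2) = L + 2d + 4.
\]

\section{Loops with Empty Context}\label{s:empty}

If $C = \Box$, then the terms to be examined are $u, u\mu, u\mu^2, \dots$ for
some $u$. We show that equalities, instances, and conflicts appear early in such
a sequence if they appear at all. The bounds are independent of $u$, which will
be essential in Section~\ref{s:arbitrary}.

\begin{lemma}[Equalities appear early]\label{l:eq}
If $s\mu^k = t\mu^k$ for some $k$, then $s\mu^v = t\mu^v$.
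\end{lemma}

\begin{proof}
We use induction on $v$, for all $\mu$, $s$, and $t$. If $\mu$ is injective on
terms, as is the case for $v = 0$, then $s = t$. Otherwise, take two different
terms of least total size with the same image under $\mu$. One of them is a
variable, since otherwise we could pass to a pair of arguments. So $x\mu = u\mu$
for a variable $x$ and a term $u \ne x$. We may assume $x \in \Dom(\mu)$: if not,
then $u\mu = x$, so $u$ is a variable in $\Dom(\mu)$ and we swap the two.
Moreover, $x$ does not occur in $u$, as $x\mu$ is not a proper subterm of $u\mu$.

Let $\alpha = \{x/u\}$, so that $\alpha\mu = \mu$. Define $\nu$ by $x\nu = x$ and
$y\nu = y\mu\alpha$ for $y \ne x$. Then
$\Dom(\nu) \subseteq \Dom(\mu) \setminus \{x\}$. No image of $\alpha$ contains
$x$, so $\alpha\nu = \alpha\mu\alpha = \mu\alpha$ and hence
\[
\alpha\nu^i = \mu^i\alpha \qquad\text{for all } i.
\]
Thus, $s\mu^k = t\mu^k$ implies $(s\alpha)\nu^k = (t\alpha)\nu^k$. The induction
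hypothesis yields $(s\alpha)\nu^{v-1} = (t\alpha)\nu^{v-1}$, i.e.,
$s\mu^{v-1}\alpha = t\mu^{v-1}\alpha$. Applying $\mu$ gives $s\mu^v = t\mu^v$.
\end{proof}

For function symbols, the following observation on variables $x,y$ suffices.
\begin{equation}\label{reach}
\text{If $y \in \Dom(\mu)$ occurs in some $x\mu^i$, then it occurs in $x\mu^j$
for some $j < v$.}
\end{equation}
Indeed, draw an edge from each variable $z$ to all variables of $z\mu$. Then $y$
occurs in $x\mu^i$ iff there is a path of length $i$ from $x$ to $y$. Such a path
stays in $\Dom(\mu)$, because any other variable is its own only successor. So a
shortest one has fewer than $v$ edges.

\begin{lemma}[Instances appear early]\label{l:inst}
If $u\mu^k$ is an instance of $\ell$ for some $k$, then so is $u\mu^{(d+1)v}$.
\end{lemma}

\begin{proof}
First, if some $s\mu^k$ has the root symbol $f$, then so has $s\mu^v$. This is
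clear unless $s$ is a variable. In that case, some $s\mu^i$ is a variable $y$
such that $y\mu$ is not a variable. By \eqref{reach}, $s\mu^j$ contains $y$ for
some $j < v$. So $s\mu^v$ is not a variable, and its root must be $f$.

Now let $a$ be a position of $u\mu^{iv}$ at which $\ell$ has a function symbol
$f$. Since $u\mu^{iv}\mu^k$ is an instance of $\ell$, the previous paragraph
applies to $s = u\mu^{iv}|_a$. It shows that $u\mu^{(i+1)v}$ has $f$ at $a$, and
hence contains the children of $a$. By induction on $i$, every position of $\ell$
of length at most $i$ is therefore a position of $u\mu^{iv}$. So $u' = u\mu^{dv}$
has all positions of $\ell$, and $u'\mu^v$ has all function symbols of $\ell$ in
their places.

Finally, if $\ell$ has the same variable at $a$ and $b$, then
$u'|_a\mu^k = u'|_b\mu^k$, because $u'\mu^k$ is an instance of $\ell$.
Lemma~\ref{l:eq} gives $u'|_a\mu^v = u'|_b\mu^v$. So $u'\mu^v$ is an instance of
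$\ell$.
\end{proof}

\begin{lemma}[Conflicts appear early]\label{l:conf}
Let $\emptyset \ne Q \subseteq \Pos(u)$. If $(u\mu^k,Q)$ has a conflict for some
$k$, then so has $(u\mu^L,Q)$.
\end{lemma}

\begin{proof}
Let $w$ be the conflict. If $w \in \Pos(u)$, then $w$ is also a conflict of
$(u\mu^L,Q)$, by Lemma~\ref{l:inst} for $u|_w$.

Otherwise, $w$ is strictly below a position $a$ where $u$ has a variable $x$. Let
$i < k$ be maximal with $w \notin \Pos(u\mu^i)$. Then $w = abc$, where
$x\mu^i|_b$ is a variable $y$ and $c \ne \epsilon$ is a position of $y\mu$. In
particular, $y \in \Dom(\mu)$. For $s = y\mu|_c$, the term
$s\mu^{k-i-1} = u\mu^k|_w$ is an instance of $\ell$. By \eqref{reach}, we have
$x\mu^j|_{b'} = y$ for some $j < v$ and $b'$. Put $w' = ab'c$. Then
$u\mu^L|_{w'} = s\mu^{L-j-1}$, and this is an instance of $\ell$ by
Lemma~\ref{l:inst}, since $L-j-1 \ge (d+1)v$. Both $wo$ and $w'o$ are strictly
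below the leaf $a$ of $u$, whereas no $q \in Q$ is. So $w'$ is a conflict of
$(u\mu^L,Q)$ by (P2).
\end{proof}

\section{Arbitrary Loops}\label{s:arbitrary}

Let $C$ be any context, with its hole at $p$, let $t$ be a term, and write
$T_n = t(C,\mu)^n$. The contexts $D_0 = \Box$ and $D_{i+1} = C[D_i\mu]$ have
their holes at $p^i$, and an induction on $i$ shows
\begin{equation}\label{split}
T_n = D_i[T_{n-i}\mu^i] \qquad\text{for all } n \ge i.
\end{equation}
We read this equation in two ways. The subterm of $T_n$ at $p^i$ is
$T_{n-i}\mu^i$, and the terms $T_i, T_{i+1}, \dots$ differ only in their
subterms at $p^i$.

Accordingly, there are two ways to move a conflict to an earlier iteration. If it
lies below many copies of $C$, then we drop one application of $\mu$ using
Lemma~\ref{l:conf}. If it does not, then we drop the innermost copies of $C$.
Only a repeated variable of $\ell$ could detect the latter change, and we will
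see that this would force a term to properly contain an instance of itself.

\begin{lemma}[Iteration $N$ detects every conflict]\label{l:main}
Let $\emptyset \ne Q \subseteq \Pos(t)$. If $(T_n,p^nQ)$ has a conflict for some
$n$, then so has $(T_N,p^NQ)$.
\end{lemma}

\begin{proof}
If $w$ is a conflict of $(T_n,p^nQ)$, then $pw$ is a conflict of
$(T_{n+1},p^{n+1}Q)$, by (P1) and $T_{n+1}|_p = T_n\mu$. So it suffices to show
that the least $n$ with a conflict $w$ satisfies $n \le N$. Assume $n > N$.

\medskip\noindent
\emph{Case 1: $w \ge p^{L+1}$.} Let $u = T_{n-L-1}$ and
$Q' = p^{n-L-1}Q \subseteq \Pos(u)$. By \eqref{split},
\[
T_n|_{p^{L+1}} = u\mu^{L+1} \qquad\text{and}\qquad T_{n-1}|_{p^L} = u\mu^L.
\]
The first equation and (P1) show that $(u\mu^{L+1},Q')$ has a conflict. By
Lemma~\ref{l:conf}, so has $(u\mu^L,Q')$. The second equation and (P1) turn this
into a conflict of $(T_{n-1},p^{n-1}Q)$, contradicting the choice of $n$.

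\medskip\noindent
\emph{Case 2: $w \parallel p^{L+1}$ or $w < p^{L+1}$.} Then $p \ne \epsilon$. Let
$j = L+d+2$ and note that $n - d > j$. We obtain a contradiction by showing that
$w$ is already a conflict of $(T_j,p^jQ)$.

As $|o| \le d$, the position $wo$ is parallel to $p^{j-1}$ or shorter than
$p^{j-1}$. For $q \in Q$, both $p^nq$ and $p^jq$ are strictly below $p^{j-1}$. So
$wo \bowtie p^nq$ implies $wo \bowtie p^jq$ by (P2).

It remains to show that $T_j|_w$ is an instance of $\ell$. Let
$T_n|_w = \ell\sigma$, and recall that $T_j$ results from $T_n$ by replacing the
subterm at $p^j$. If $w \parallel p^{L+1}$, then $T_j|_w = \ell\sigma$. So let
$w < p^{L+1}$. Then $p^j$ lies more than $d$ levels below $w$, so $p^j > wb$ for
a position $b$ at which $\ell$ has a variable $x$. If $x$ occurs only once in
$\ell$, then the replacement only changes $x\sigma$, and we are done.

Suppose that $x$ also occurs at $b' \ne b$. Then $wb'$ is parallel to $wb$ and
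hence to $p^j$. Since $n-d > j$, we get $T_{n-d}|_{wb'} = T_n|_{wb'} = x\sigma$.
By \eqref{split} with $i = d$, it follows that
\[
T_n|_{p^dwb'} = x\sigma\mu^d, \qquad\text{whereas}\qquad T_n|_{wb} = x\sigma.
\]
Both $wb$ and $p^dw$ are prefixes of $p^j$, and $|b| \le d \le |p^d|$. Thus,
$wb \le p^dw < p^dwb'$. So $x\sigma\mu^d$ is a proper subterm of $x\sigma$. This
is impossible, as a substitution cannot decrease the size of a term.
\end{proof}

The bound $N$ is the same for all tests and all steps of a loop. This yields the
main result, which contains the decidability results of \cite{TSGS10} for
leftmost loops, for (max-)parallel loops, and for forbidden patterns.

\begin{theorem}[Loops under strategies are decidable]\label{t:main}
Let $\RR$ be a finite TRS, let $\SSS$ be a strategy in the sense of
Section~\ref{s:prelim}, and let $d$ bound the heights of the left-hand sides of
$\RR$ and of the terms in the forbidden patterns of $\SSS$. A loop
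$t_1 \to_{Q_1} \cdots \to_{Q_m} C[t_1\mu]$ is an $\SSS$-loop iff its iteration
$N = (d+2)(|\Dom(\mu)|+2)$ respects $\SSS$. In particular, it is decidable
whether the loop is an $\SSS$-loop.
\end{theorem}

\begin{proof}
Suppose that step $i$ of some iteration $n$ violates $\SSS$. By \eqref{table},
$(t_i(C,\mu)^n,p^nQ)$ has a conflict for one of the tests of $\SSS$, where $Q$ is
$Q_i$ or a singleton subset of $Q_i$, as prescribed by that test. By
Lemma~\ref{l:main}, $(t_i(C,\mu)^N,p^NQ)$ has a conflict for the same test. So
step $i$ of iteration $N$ violates $\SSS$. The converse is trivial. Finally,
iteration $N$ is a finite derivation which can be computed and checked against
the finitely many tests.
\end{proof}

The terms of iteration $N$ can be exponentially large, but sharing avoids this.

\begin{corollary}[Polynomial time suffices]
Given $\RR$, $\SSS$, and a loop as in Theorem~\ref{t:main}, including its
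positions, $C$, and $\mu$, one can decide in polynomial time whether the loop is
an $\SSS$-loop.
\end{corollary}

\begin{proof}
For the least admissible $d$, the number $N$ is polynomial in the input size. We
have to examine polynomially many pairs $(T_N,p^NQ)$ and tests. Represent $T_n$
as a directed acyclic graph with one node per variable. Passing to $T_{n+1}$ adds
one copy of $C$ and at most one copy of each $x\mu$ with $x \in \Dom(\mu)$. So
the graph for $T_N$ has polynomial size. After merging equal subterms bottom-up,
we can mark the nodes which are instances of $\ell$, comparing nodes for the
repeated variables of $\ell$.

The set $P$ of prefixes of positions in $p^NQ$ has polynomial size, and we check
its elements directly. Any other position $w$ is at or below a position
$w_0 \notin P$ whose parent is in $P$. As $w_0$ is not a prefix of any
$q \in p^NQ$, we have $wo \bowtie q$ iff $w_0 \bowtie q$. So for each of the
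polynomially many $w_0$ with $w_0 \bowtie q$ for all $q \in p^NQ$, it remains to
check whether a marked node is reachable from the node at $w_0$.
\end{proof}

The leading term $dv$ of our bound cannot be improved.

\begin{example}
For $v \ge 1$ and $d \ge 2$, we generalize Example~\ref{ex:intro} to
\[
\Ff(x_1,\dots,x_v) \to \Fc(\Fg(x_1),\Ff(x_2,\dots,x_v,\Fs(x_1)))
\qquad\qquad
\Fg(\Fs^{d-1}(x)) \to x.
\]
The first rule is a loop with $C = \Fc(\Fg(x_1),\Box)$ and
$\mu = \{x_1/x_2,\dots,x_{v-1}/x_v,\ x_v/\Fs(x_1)\}$. The term $x_1\mu^i$
consists of $\lfloor i/v \rfloor$ symbols $\Fs$ above a variable. So
$\Fg(x_1)\mu^i$ is a redex iff $i \ge (d-1)v$, and the first iteration which is
not leftmost has the number $(d-1)v+1$.
\end{example}

\section{Conclusion}\label{s:concl}

We have reproved that it is decidable whether a given loop of a finite TRS
respects a leftmost, innermost, outermost, or max-parallel strategy, a finite set
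of forbidden patterns, or a combination of these. The proof bounds the number of
applications of $\mu$ that are needed to create a conflict, and then removes
either an application of $\mu$ or the innermost copies of $C$ from any late
conflict. The resulting procedure inspects the single iteration $(d+2)(v+2)$ and
can be implemented in polynomial time. As in \cite{TSGS10}, the loop is part of
the input, and finding it is a separate task.

\end{document}
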